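# The exact computing cost of recovering weak signals by perturbation in high dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample is too small or the signals are too weak for a selection procedure to find the true model, one can perturb the procedure at random and run it $H$ times. We determine how large $H$ has to be. For $p$ independent Gaussian features, nonzero coefficients $|b_1|\ge\dots\ge|b_q|$ and noise level $\sigma\ge0$, the critical value of $\log H$ is

$$\sum_{i=1}^q\left(\log\frac pq-\frac{n\,b_i^2}{2(\sigma^2+b_i^2+\dots+b_q^2)}\right)_+$$

up to $o(q\log(p/q))$. A perturbed forward regression attains this value without knowing the coefficients or $\sigma$. We prove, with no complexity assumption, that no procedure that grows a small working set does better, even if each step searches all sets of $o(q)$ features. For bounded signal-to-noise ratio and $n\asymp q\log(p/q)$, neither does any procedure that uses $o(n)$ matrix–vector products. The results cover the range in which the true model is identifiable but no polynomial-time method is known to find it. We also find the critical value for binary responses with an arbitrary symmetric link.

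**MSC 2010 subject classifications:** Primary 62J07; secondary 68Q17.

**Keywords and phrases:** Beta-min condition, computing cost, forward regression, perturbation, query complexity, weak signal.

**Contents.** 1. Introduction. 2. Model setting. 3. Proposed method. 4. Examples. 5. Application to nonlinear regression. 6. Discussion. Appendix A: Proof.

## 1. Introduction

Zhang [16] proposed to pay for weak signals with computation. His Perturbed LASSO adds noise to the design $H$ times, collects the resulting models, and chooses among them by an information criterion. His main theorem bounds from below the probability that the collection includes the true model. However, once a single coefficient is below half of his beta-min threshold, that bound is informative only for $H>p^q$, which is more than the cost of exhaustive search. This leaves open how much computation is actually needed. The same question applies to Bolasso [1], stability selection [10] and design jittering [11].

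Earlier work locates the sample size at which efficient methods stop working. With independent Gaussian features, the LASSO needs about $2q\log(p-q)$ observations [15]. At high signal-to-noise ratio, exhaustive search needs far fewer. Evidence that the intermediate range is hard comes from the overlap gap property [7], low-degree polynomials [2] and slow mixing of Markov chains [4]. First-order methods with a bounded number of iterations are analyzed in [3] for $n$ proportional to $p$, and barriers for worst-case designs are given in [8, 17]. To our knowledge, none of these works determines the exponent of the computing cost inside the hard range.

We determine this exponent for repeated randomized runs, as a function of the whole coefficient vector. The formula in the abstract has a simple reading. Locating a feature takes $\log(p/q)$ nats. The data supply an amount that depends on the noise and on the signals not yet found. Any shortfall must be guessed, and a surplus on one feature cannot be transferred to another.

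The main contribution is the pair of lower bounds. Fano's inequality cannot give them, because the data may determine the true model completely. We instead change the distribution of the data along the order in which the procedure meets the true features.

Several ingredients are borrowed. Our algorithm is a self-normalized and truncated form of the randomized matching pursuit of Elad and Yavneh [5]. The ratios in the formula are those of successive decoding, where they yield sufficient conditions for a single run to succeed [6, 9]. The division of the features into sections also comes from that literature [9]. Conditional information densities were used for support recovery in [12], and the matrix–vector query model was used for principal components in [13].

Section 2 gives the setting and Section 3 the algorithm and main results. Section 4 evaluates the exponent in examples, and Section 5 treats nonlinear models. Section 6 discusses the scope of the results. All proofs are in the Appendix.

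## 2. Model setting

We observe

$$Y=X\beta+\sigma\varepsilon,\tag{2.1}$$

where the $n\times p$ matrix $X=(x_1,\dots,x_p)$ and the vector $\varepsilon$ have independent $N(0,1)$ entries, and $\sigma\ge0$. The nonzero coefficients are $b_1,\dots,b_q$, with $|b_1|\ge\dots\ge|b_q|>0$. The coefficient with *label* $i$ sits at position $J_i$, so the true model is $S=\{J_1,\dots,J_q\}$. For a set $A$ of labels, $\beta_A\in\mathbb R^p$ keeps only the coefficients with labels in $A$.

Put $\ell=\log(p/q)$ and $N=q\ell$. All quantities may depend on $p$. We assume that, for a constant $c>0$,

$$q\to\infty,\qquad p/q\to\infty,\qquad n\ge cN.\tag{2.2}$$

Exhaustive search then examines $\binom pq=e^{(1+o(1))N}$ models.

Let $v(A)=\sigma^2+\sum_{i\notin A}b_i^2$ be the variance left unexplained by the labels in $A$. For an order $\pi$ of the labels, define

$$z_i(\pi)=\frac{n\,b_{\pi(i)}^2}{2v(\{\pi(1),\dots,\pi(i-1)\})},\qquad \mathcal E(\pi)=\sum_{i=1}^q(\ell-z_i(\pi))_+.\tag{2.3}$$

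We write $z_i$ and $\mathcal E$ for the decreasing order $\pi(i)=i$. Thus $\mathcal E$ is the quantity in the abstract.

## 3. Proposed method

### 3.1. Two classes of selection procedures

A **local procedure** with lookahead $d$ and width $W\ge q$ builds a working set, which is initially empty. At each step it scores every nonempty set $G$ of at most $d$ features outside the working set. The score is any measurable function of $G$, $X_G$, $Y$ and the history, meaning the sets admitted so far and their columns. The set with the highest score is admitted, with ties broken in a fixed order. The procedure decides from $Y$ and the history when to stop, and it admits at most $W$ features.

There is no limit on the computation performed on the working set. Forward regression is local with $d=1$. So is the LASSO path: the score of a feature is the largest penalty at which it violates the optimality condition of the path restricted to the working set. Coordinate descent from zero, for convex or nonconvex penalties, is local too, with features ranked by the time at which they would first become nonzero. In these examples $W$ bounds the number of features that are ever active. They remain local if we add noise to the design, resample its rows, or adjust the response by a local pilot fit as in [16].

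A **first-order procedure** with $T$ products and width $W\ge q$ knows $Y$ and makes $T$ adaptive requests. Each request is for a product $Xv$ or $X'u$. The procedure may compute anything from the exact answers, and it finally reports a set of at most $W$ features. This class includes gradient methods and message passing, whose iterates may be dense.

A run of either kind *covers* $S$ if its final set contains $S$. By *$H$ randomized runs* we mean $H$ procedures drawn from any joint distribution, independently of the data and of $S$.

### 3.2. The algorithm: Perturbed Forward Regression (PFR)

1. ***Inclusion:*** *Repeat the following $H$ times independently. Start with no features. At each of $q$ steps, let $r$ be the least squares residual of $Y$ on the selected features, and put*
$$t_j=\frac{x_j'r}{\|r\|},\qquad w_j=\min\{e^{t_j^2/2},\,p/q\}.\tag{3.1}$$
*Add the unselected feature that maximizes $\log w_j+\xi_j$, where the $\xi_j$ are fresh independent standard Gumbel variables.*

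2. ***Selection:*** *Among the $H$ resulting models, choose the one with the smallest residual sum of squares.*

The perturbation selects feature $j$ with probability proportional to $w_j$. One run takes $O(npq)$ operations. It is local with $d=1$ and $W=q$, and it is first-order with $T=2q=o(n)$.

### 3.3. Theory

We begin with a nonasymptotic bound that does not use linearity. Suppose only that the columns are independent and identically distributed, and that $Y$ depends on $X$ through $(x_{J_1},\dots,x_{J_q})$.

Let $L(A)$ be the conditional density of $Y$ given the columns with labels in $A$. For disjoint $A$ and $R$, put

$$\imath(R\mid A)=\log\frac{L(A\cup R)}{L(A)},\qquad I(R\mid A)=E\,\imath(R\mid A).$$

Both are zero if $R$ is empty. In model (2.1),
$$I(R\mid A)=\frac n2\log\frac{v(A)}{v(A\cup R)}.$$
If $R\neq\emptyset$ and $v(A\cup R)=0$, there is no density and we set $I(R\mid A)=\infty$.

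Define the cost of a block $B$ after $A$ by

$$\kappa(B\mid A)=\max_{R\subseteq B}\big\{|R|\ell-I\big(R\mid A\cup(B\setminus R)\big)\big\}\ge0.\tag{3.2}$$

Let $\Gamma(s)$ be the minimum of $\sum_k\kappa(B_k\mid B_1\cup\dots\cup B_{k-1})$ over ordered partitions of the labels into blocks of size at most $s$.

**Proposition 3.1.** *Let the positions $(J_1,\dots,J_q)$ be uniformly random. For $\Delta\ge0$, let $\mathcal G$ be the event that $\imath(R\mid A)\le I(R\mid A)+\Delta$ for all disjoint $A,R$ with $I(R\mid A)\le N$. Let $s\ge d$ be an integer and $K=\lceil q/s\rceil$. Every local procedure with lookahead $d$ and width $W$ satisfies*

$$\Pr(\text{the run covers }S,\ \mathcal G)\le\Big(\frac{2eKW}{q}\Big)^q\exp\{-\Gamma(2s)+K\Delta\}.$$

The reason is that a feature has no influence on a local procedure until it is admitted. Information carried by the later features therefore cannot help to locate the earlier ones.

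We now return to model (2.1) under (2.2), and fix $\epsilon>0$.

**Theorem 1.** *Suppose that $\log\log(e|b_1/b_q|)=o(\ell)$. If*
$$\log H\ge\mathcal E+\epsilon N,$$
*then, for any positions of the coefficients, $S$ is one of the $H$ models produced by PFR with probability tending to one.*

**Theorem 2.** *Let the positions be uniformly random. Consider $H$ randomized runs of local procedures with $d=o(q)$ and $\log(W/q)=o(\ell)$. The procedures may depend on $b_1,\dots,b_q$ and $\sigma$. If*
$$\log H\le\mathcal E-\epsilon N,$$
*then the probability that some run covers $S$ tends to zero.*

**Theorem 3.** *Suppose that $n\le CN$ and $\|\beta\|^2\le C\sigma^2$ for a constant $C$. Then Theorem 2 also holds for first-order procedures with $T=o(n)$ and $\log(W/q)=o(\ell)$.*

We note three consequences.

1. The inclusion probability jumps from zero to one at $\log H=\mathcal E+o(N)$. Knowing the coefficient values does not improve on PFR. Nor does searching $\binom p{o(q)}$ sets at every step, or running best subset selection on a working set of size $q(p/q)^{o(1)}$, which may far exceed $n$.

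2. Whenever $S$ is the best subset of size $q$, including it implies selecting it. This holds almost surely if $\sigma=0$. In that case the data determine $S$, so the obstacle measured by Theorem 2 is purely computational.

3. The lower bounds allow data-dependent tuning. If the runs share any function of the data with $e^{o(N)}$ possible values, such as a cross-validated penalty from a grid, we can enumerate those values and absorb their number into $H$. Similarly, if $q$ is unknown, running the inclusion step for every value of $q$ costs only a factor $p=e^{o(N)}$.

## 4. Examples

**Equal magnitudes.** Suppose that all $|b_i|$ are equal. Let $\rho=\|\beta\|^2/(\|\beta\|^2+\sigma^2)$ and write $n=2aN/\rho$. For fixed $a>0$ and $\rho\in(0,1]$, (2.3) is a Riemann sum, and

$$\frac{\mathcal E}{N}\to\int_0^1\Big(1-\frac a{1-\rho s}\Big)_+ds=
\begin{cases}
0,&a\ge1,\\[2pt]
(1-a+a\log a)/\rho,&1-\rho\le a\le1,\\[2pt]
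1+(a/\rho)\log(1-\rho),&a\le1-\rho.
\end{cases}$$

*Table 1. The exponent $x$ in the critical number of runs $H=\binom pq^{x+o(1)}$.*

| | $a=0.25$ | $a=0.5$ | $a=0.75$ | $a=0.9$ |
|---|---|---|---|---|
| $\rho=1$ | 0.403 | 0.153 | 0.034 | 0.005 |
| $\rho=0.8$ | 0.504 | 0.192 | 0.043 | 0.006 |
| $\rho=0.5$ | 0.653 | 0.307 | 0.068 | 0.010 |

For instance, with half of the usual $2q\log(p/q)$ noiseless observations, $\binom pq^{0.154}$ runs of PFR recover the model, while $\binom pq^{0.153}$ local runs do not. The exponent vanishes quadratically as $a\uparrow1$.

**Large samples.** Suppose that $n/N\to\infty$ and $\sigma>0$. If $z_i<\ell$, then $b_i^2+\dots+b_q^2$ is at most a fraction $2N/n$ of $v(\{1,\dots,i-1\})$. Hence
$$\mathcal E=\sum_i\big(\ell-nb_i^2/(2\sigma^2)\big)_++o(N).$$
Each coefficient below the beta-min level $\sigma\sqrt{2\ell/n}$ then has its own price, whatever the other coefficients are.

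## 5. Application to nonlinear regression

The extension to nonlinear models is raised at the end of [16]. Let the entries of $X$ be independent with any common known distribution. Let the responses be binary and conditionally independent, with

$$\Pr(y=1\mid x)=f(x_{J_1},\dots,x_{J_q})$$

for each row $x$. Here $f$ is any known symmetric function. This includes logistic and probit regression with equal coefficients, group testing and noisy parity.

Let $I_m=I(\{1,\dots,m\}\mid\emptyset)$ and define

$$\mathcal E_f=\max_{0\le m\le q}(m\ell-I_m).$$

This is a free energy barrier of the kind studied in [2, 4, 7]. For a set $G$ of features, let $L(G)$ be the likelihood computed as though $G\subseteq S$. When $G$ has been selected, replace the weights (3.1) by $w_j=\min\{L(G\cup\{j\})/L(G),\,p/q\}$. Abandon a run if all its weights vanish.

**Theorem 4.** *Suppose that $q\to\infty$, $p/q\to\infty$ and $n=O(N)$. If $\log H\ge\mathcal E_f+\epsilon N$, then this version of PFR includes $S$ with probability tending to one. If $\log H\le\mathcal E_f-\epsilon N$ and the positions are uniformly random, then $H$ randomized local runs with $d=o(q)$ and $\log(W/q)=o(\ell)$ cover $S$ with probability tending to zero.*

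As an example, take Gaussian features and $y=\mathbf 1\{\sum_{j\in S}x_j>0\}$. Then $I_m=n\,g(m/q)$, where
$$g(s)=\log2-E\,h\big(\Phi(Z\sqrt{s/(1-s)})\big),$$
$h$ is the binary entropy, and $Z\sim N(0,1)$ has distribution function $\Phi$. The function $g$ is convex with $g'(0)=1/\pi$. If $n/N\to\alpha$, the limiting exponent is therefore positive exactly when $\alpha<\pi$.

## 6. Discussion

The trade-off between computation and inclusion accuracy proposed in [16] has an exact leading term, and a simple perturbation of forward regression attains it.

The scope is limited in three ways. First, the features are independent. Second, the error term is $o(N)$, so the results do not distinguish polynomial from other subexponential values of $H$. Third, the lower bounds concern repeated runs from the two classes of Section 3.1. They do not cover all polynomial-time procedures, or algorithms that store and combine exponentially many partial solutions.

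## Appendix A: Proof

We take $p$ large throughout and start with three lemmas. The first two concern model (2.1). We often use the inequality

$$-\log(1-x)\le x+x^2,\qquad 0\le x\le1/2.\tag{A.1}$$

**Lemma 1.** *For every order $\pi$, $\mathcal E(\pi)\ge\mathcal E-2q\ell^2/n=\mathcal E-o(N)$.*

*Proof.* By continuity, assume $\sigma>0$. Replace each $z=z_i(\pi)$ in (2.3) by $\bar z=-\frac n2\log(1-2z/n)$, and call the resulting sum $\bar{\mathcal E}(\pi)$. We have $\bar z\ge z$, and (A.1) gives $\bar z\le z+2\ell^2/n$ when $z\le\ell$. Hence
$$\mathcal E(\pi)-2q\ell^2/n\le\bar{\mathcal E}(\pi)\le\mathcal E(\pi).$$
It suffices to show that the decreasing order minimizes $\bar{\mathcal E}$.

Consider adjacent labels with squared coefficients $x\ge y$, and let $v$ be the variance remaining after both. Apart from the factor $n/2$, their values of $\bar z$ are

$$\Big(\log\frac{v+x+y}{v+y},\ \log\frac{v+y}{v}\Big)\quad\text{or}\quad\Big(\log\frac{v+x+y}{v+x},\ \log\frac{v+x}{v}\Big),$$

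according as $x$ or $y$ comes first. The two pairs have the same sum, and the last of the four numbers is the largest. Since $z\mapsto(\ell-z)_+$ is convex, placing $x$ first does not increase the cost. Sorting by adjacent exchanges proves the claim. □

**Lemma 2.** *If $s=o(q)$, then $\Gamma(s)\ge\mathcal E-o(N)$.*

*Proof.* Put $\theta=2s\ell/n=o(1)$. Given an ordered partition, let $\pi$ list its blocks in turn, each in decreasing order of magnitude.

Consider a block $B$ preceded by the labels $A$, and suppose it has a term with $z_i(\pi)<\ell$. Let $R$ consist of the first such label and all later labels of $B$. Put $v=v(A\cup(B\setminus R))$ and $\tilde z_j=nb_j^2/(2v)$ for $j\in R$. Each $\tilde z_j$ is less than $\ell$ and at most the corresponding $z_i(\pi)$. In particular $\sum_Rb_j^2/v\le\theta$. By (A.1),

$$\kappa(B\mid A)\ge|R|\ell-(1+\theta)\sum_{j\in R}\tilde z_j\ge\sum_{i:\pi(i)\in B}(\ell-z_i(\pi))_+-\theta|B|\ell.$$

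The final bound is trivial for a block without such a term. Sum over the blocks and apply Lemma 1. □

**Lemma 3.** *Let a standard Gaussian matrix $X$ with $n$ rows be examined through at most $T\le n$ adaptive products. Let $a_1,\dots,a_K$ be fixed orthogonal vectors. There are nonnegative random variables $\Lambda,\gamma_1,\dots,\gamma_K$ such that, at every time and for every $k$,*

$$\|P_UXa_k\|\le\gamma_k\|a_k\|+\Lambda\|P_Va_k\|.\tag{A.2}$$

*Here $P_U$ and $P_V$ project onto the spans of the vectors $u$ and $v$ requested so far. Moreover, for $0<\eta<1$ and $x>0$,*

$$E\exp\Big\{\frac{1-\eta}2\sum_k\gamma_k^2\Big\}\le\eta^{-KT/2},\qquad\Pr(\Lambda>2x)\le9^{2n}e^{-x^2/2}.\tag{A.3}$$

*Proof.* We may assume that each requested vector is a unit vector orthogonal to the earlier ones on its side. Let $U_t,V_t$ be the spans just before request $t$. Given the history, $P_{U_t}^\perp XP_{V_t}^\perp$ is distributed as the same projection of a fresh Gaussian matrix. This standard fact follows by induction, since each request reveals one row or column of that matrix in suitable orthonormal bases.

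If request $t$ is $Xv_t$, put $\zeta_t=P_{U_t}^\perp Xv_t$. Otherwise put $\zeta_t=0$. Let $Z=(\zeta_1,\dots,\zeta_T)$, and let $\Lambda$ be its operator norm. For fixed unit vectors $y$ and $h$, the quantity $y'Zh$ is a sum of conditionally centered Gaussian terms with conditional variances at most $h_t^2$. It therefore exceeds $x$ with probability at most $e^{-x^2/2}$. Taking $1/4$-nets of both spheres gives the second bound in (A.3).

If request $t$ is $X'u_t$, put $\gamma_{kt}=u_t'XP_{V_t}^\perp a_k/\|a_k\|$, or zero if $a_k=0$. Given the history, $(\gamma_{kt})_{k\le K}$ is centered Gaussian with covariance at most the identity. With $\gamma_k^2=\sum_t\gamma_{kt}^2$, successive conditioning gives the first bound in (A.3).

Finally fix a time and an index $k$. Let $h_s=v_s'a_k$ for the requests $Xv_s$ made up to that time, and $h_s=0$ otherwise, so that $\|h\|=\|P_Va_k\|$. We have $u_t'\zeta_s=u_t'Xv_s$ for $s<t$, and $u_t'\zeta_s=0$ for $s>t$. Hence every $u_t$ requested up to that time satisfies
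$$u_t'Xa_k=\gamma_{kt}\|a_k\|+u_t'Zh.$$
Taking the Euclidean norm over $t$ gives (A.2). □

### Proof of Proposition 3.1

Let $m=\lfloor p/q\rfloor\ge e^\ell/2$. Generate the positions by drawing $q$ disjoint random *sections* of $m$ features, and then drawing $J_i$ uniformly from section $i$. We condition on the sections and on the randomization of the procedure. Let $P_J$ be the law of the data given $J$.

**Step 1: Describing a successful run.** Suppose the run covers $S$. Divide the labels into blocks in the order of admission, closing a block at the end of the first step at which it has at least $s$ labels. There are at most $K$ blocks, each of size at most $2s$. At most $K^q$ ordered partitions can arise.

Fix one of them, $B_1,B_2,\dots$, and write $A_k=B_1\cup\dots\cup B_k$. Let $R_k$ attain $\kappa(B_k\mid A_{k-1})$ in (3.2), and put $C_k=B_k\setminus R_k$. Then
$$I_k:=I(R_k\mid A_{k-1}\cup C_k)\le|R_k|\ell\le N.$$
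Write $R=\bigcup R_k$ and $C=\bigcup C_k$.

For $i\in R$, record the number $g_i$ such that $J_i$ is the $g_i$-th feature admitted from section $i$. Features admitted together are ordered by index. Since $\sum g_i\le W$, there are at most $\binom W{|R|}\le(eW/q)^q$ records. Fix one, and let $F_J$ be the event that the run covers $S$ with this partition and this record.

**Step 2: Changing the measure.** Under $P_J$, generate $Y$ first. Then generate the true columns in the order $C_1,R_1,C_2,R_2,\dots$, each group from its conditional law given $Y$ and the earlier groups. The other columns are independent of all of these.

Define $Q_J$ in the same way, except that the groups $R_k$ are drawn from their unconditional law. Then
$$\frac{dP_J}{dQ_J}=\exp\Big\{\sum_k\imath(R_k\mid A_{k-1}\cup C_k)\Big\}.$$
The conditional laws of the groups $C_k$ are common to both measures, so they need not have densities. It follows that

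$$P_J(F_J\cap\mathcal G)\le\exp\Big\{\sum_kI_k+K\Delta\Big\}\,Q_J(F_J).\tag{A.4}$$

**Step 3: At most one placement succeeds.** Fix the positions $J_C$. We claim that

$$\sum_{J_R}Q_J(F_J)\le1.\tag{A.5}$$

Realize all these measures on one probability space. Draw $Y$, independent columns for all positions outside $J_C$, and independent uniform variables $\omega_1,\omega_2,\dots$. For each $J_R$, construct the columns of $C_k$ recursively, as a fixed function of $\omega_k$, $Y$ and the columns with labels in $A_{k-1}$. Choose these functions to produce the required conditional laws.

Suppose that $F_J$ and $F_{J'}$ both occur, each for its own data set, where $J'_C=J_C$. Assume inductively that $J$ and $J'$ agree on $R_1,\dots,R_{k-1}$. The two data sets then share the columns of $C_1,\dots,C_k$. They can differ only in the columns of $C_{k+1},C_{k+2},\dots$, which we call *late*.

As long as the histories agree, every set without a late feature has the same score in both runs. So the runs coincide until one of them admits a late feature, or throughout if neither does. In the run that first admits a late feature, all of block $k$ has entered at earlier steps. Thus, for $i\in R_k$, the $g_i$-th feature admitted from section $i$ is the same in both runs. This says that $J_i=J_i'$.

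By induction $J=J'$. The events are therefore disjoint, which proves (A.5).

**Step 4: Summation.** By (A.4) and (A.5),

$$m^{-q}\sum_JP_J(F_J\cap\mathcal G)\le m^{-|R|}\exp\Big\{\sum_kI_k+K\Delta\Big\}\le2^q\exp\{-\Gamma(2s)+K\Delta\}.$$

Summing over partitions and records gives the result. □

### Proof of Theorem 1

**Step 1: Summing over orders.** Let $\Pi$ be the conditional probability, given the data, that one run returns $S$. Suppose the labels $\pi(1),\dots,\pi(i-1)$ have been selected. Let $w_i(\pi)$ be the weight of the feature with label $\pi(i)$, and let $Z_i(\pi)$ be the total weight of the unselected features. Then
$$\Pi=\sum_\pi\prod_i\frac{w_i(\pi)}{Z_i(\pi)}.$$

Let $\mathcal O$ be any family of at least $q!/K^q\ge(q/(eK))^q$ orders. The inequality between arithmetic and geometric means gives

$$-\log\Pi\le q\log(eK)+\frac1{|\mathcal O|}\sum_{\pi\in\mathcal O}\sum_{i=1}^q\Big\{\ell-\log w_i(\pi)+\log\Big(1+\frac{Z_i(\pi)}p\Big)\Big\}.\tag{A.6}$$

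Group the labels by the value of $\lfloor\ell\log(b_1^2/b_i^2)\rfloor$. The number $K$ of groups satisfies $\log K=o(\ell)$ by assumption. Let $\mathcal O$ consist of the orders that permute labels within groups. There are at least $q!/K^q$ of them. For $\pi\in\mathcal O$ we have $z_i(\pi)\ge e^{-2/\ell}z_i$, so $\mathcal E(\pi)\le\mathcal E+2q$.

**Step 2: The total weight.** Fix $\pi$ and $i$. The residual depends only on $Y$ and true columns. For $j\notin S$ it follows that $t_j\sim N(0,1)$, so $\Pr(w_j>x)\le1/x$ and $Ew_j\le1+\ell$. The true features have total weight at most $p$. By Jensen's inequality,
$$E\log(1+Z_i(\pi)/p)\le\log(3+\ell).$$

**Step 3: The weight of a true feature.** Let $A=\{\pi(1),\dots,\pi(i-1)\}$, $v=v(A)$ and $b=b_{\pi(i)}$. The vector $e=Y-X\beta_A$ is $N(0,vI_n)$ and independent of the selected columns. The column with label $\pi(i)$ equals $(b/v)e$ plus an independent $N(0,(1-b^2/v)I_n)$ vector. Its statistic is therefore

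$$t=\frac b{\sqrt v}\,\chi+\sqrt{1-b^2/v}\;G,\qquad\chi^2\sim\chi^2_{n-i+1},\quad G\sim N(0,1).$$

Put $a^2=2\min\{z_i(\pi),\ell\}$ with $a\ge0$. Then $|t|\ge a\chi/\sqrt n-|G|$, and so

$$\big(\min\{z_i(\pi),\ell\}-\log w_i(\pi)\big)_+\le a(a-|t|)_+\le2\ell\,|1-\chi^2/n|+\sqrt{2\ell}\,|G|.$$

The right side has mean at most $2\ell(q/n+\sqrt{2/n})+\sqrt{2\ell}=O(\sqrt\ell)$.

**Step 4: Conclusion.** Substituting into (A.6) gives
$$-\log\Pi\le\mathcal E+2q+q\log(eK)+\Omega,$$
where $\Omega\ge0$ and $E\Omega=O(q\sqrt\ell)=o(N)$. By Markov's inequality, $\Pi\ge e^{-\mathcal E-\epsilon N/2}$ with probability tending to one. On that event, all $H$ runs miss $S$ with probability at most $e^{-H\Pi}\le\exp(-e^{\epsilon N/2})$. □

### Proof of Theorem 2

Consider disjoint $A,R$ with $I=I(R\mid A)\le N$ and $R\ne\emptyset$. Put $\varrho^2=1-v(A\cup R)/v(A)$, so that $\varrho^2\le2I/n$.

Each row contributes $(g^2-g'^2)/2$ to $\imath(R\mid A)-I$. Here $g$ and $g'$ are its standardized residuals under $A$ and $A\cup R$, which are standard normal with correlation $\sqrt{1-\varrho^2}$. Factoring the difference of squares shows that this contribution is $\varrho$ times a product of two independent standard normals. With $t=\ell^{-1/2}$,

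$$Ee^{t(\imath(R\mid A)-I)}=(1-t^2\varrho^2)^{-n/2}\le e^{nt^2\varrho^2}\le e^{2q}.$$

Take $\Delta=4q\sqrt\ell$. Markov's inequality and a union bound over at most $3^q$ pairs give $\Pr(\mathcal G^c)\le3^qe^{-2q}\to0$.

Now choose $s=\max\{d,\lceil q\ell^{-1/4}\rceil\}=o(q)$. Then $K\le\lceil\ell^{1/4}\rceil$, so both $K\Delta$ and $q\log(2eKW/q)$ are $o(N)$. The event $\mathcal G$ is the same for all runs. By Proposition 3.1 and Lemma 2, the probability that some run covers $S$ is at most
$$\Pr(\mathcal G^c)+He^{-\mathcal E+o(N)}\to0.\qquad\square$$

### Proof of Theorem 3

Condition on the sections, defined as before, and on the randomization of the runs. Fix a large integer $K$ and put $\delta=K^{-3}$. Constants in $O(\cdot)$ depend only on $c$ and the constant in the theorem. Terms $o(\cdot)$ are for fixed $K$.

**Step 1: Removing the large coefficients.** Scale so that $\sigma^2+\|\beta\|^2=1$. Then $\sigma^2$ is bounded away from zero. The labels with $b_i^2>2\ell/n$ form an initial segment and contribute nothing to $\mathcal E$. Condition on their positions and columns, and subtract their contribution from $Y$. Each run becomes a first-order procedure for the remaining regression problem.

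We keep the same notation for that problem. It has $q'\le q$ labels, each with $b_i^2=O(1/q)$, and $\|\beta\|\le1$. If $q'=0$ there is nothing to prove.

Append $K$ independent standard Gaussian dummy columns to $X$, with coordinate vectors $e_1,\dots,e_K$. Consider the true columns, the dummy columns and $(Y-X\beta)/\sigma$. Let $\mathcal G_J$ be the event that their Gram matrix, divided by $n$, is within $(q/n)^{1/4}$ of the identity in operator norm. Under $P_J$ this distance is $O_P(\sqrt{q/n})$ by the standard bound for Gaussian matrices [14, Theorem 4.6.1]. Hence $P_J(\mathcal G_J)\to1$. This event does not depend on the run.

**Step 2: An order of discovery.** Fix a run that covers $S$. Let $V_t$ be the span of the vectors $v$ among its first $t$ requests. This space is known before request $t$ is answered. Fix a $1/2$-net of its unit sphere, with at most $5^T$ points, in Gram–Schmidt coordinates.

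We build a list of features. At time $t$, suppose that some set $A$ of labels whose features are all unlisted has $\|P_{V_t}\beta_A\|>2\delta$. Choose a net point $y$ with $y'\beta_A>\delta$, and append all $j$ with $|y_j|\ge\delta/(2\sqrt q)$, in increasing order. This adds at most $4q/\delta^2$ entries. Repeat until no such $A$ remains.

Since $\|\beta_A\|_1\le\sqrt q$, the coordinates not appended contribute at most $\delta/2$ to $y'\beta_A$. So the newly listed true coefficients have squared norm at least $\delta^2/4$. There are therefore at most $4/\delta^2$ such additions over the whole run. At time $T+1$, append the final set of the run.

Mark the first appearance of each true feature. Divide the labels, in this order, into consecutive blocks $B_1,\dots,B_K$ of size at most $\lceil q/K\rceil$. Let $t_1=1$. For $k>1$, let $t_k\ge1$ be the first time by which $B_1,\dots,B_{k-1}$ are all listed. Taking any empty blocks last, block $B_k$ is unlisted before time $t_k$. Hence

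$$\|P_{V_{t_k-1}}\beta_A\|\le2\delta\qquad\text{for all }A\subseteq B_k.\tag{A.7}$$

A *script* specifies the times and net points of the additions, the marked places in the list, and the partition $(B_k)$. The number of scripts is at most

$$(1+T5^T)^{4/\delta^2}\,\big\{e(W/q+16\delta^{-4})\big\}^q\,K^q=e^{o(N)}.\tag{A.8}$$

Fix a script. Let $F_J$ be the event that following it marks exactly the true features, block by block, and that (A.7) holds. For given data, at most one $F_J$ occurs, because a feature's section determines its label.

**Step 3: Changing the measure.** Put $v_k=v(B_1\cup\dots\cup B_{k-1})$. For $i\in B_k$, let $\tilde z_i=nb_i^2/(2v_k)$. Define

$$C_k=\{i\in B_k:\tilde z_i>\ell\},\qquad C=\bigcup_kC_k,\qquad D=2\sum_{i\in C}\tilde z_i=O(n).$$

Let $R$ be the set of labels outside $C$.

Under $P_0$, let $X$ be standard Gaussian and independent of $Y\sim N(0,v_1I_n)$. Each block has $\|\beta_{B_k}\|^2=O(1/K)$. So on $\mathcal G_J$, by (A.1),

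$$\log\frac{dP_J}{dP_0}=\frac n2\log\frac{v_1}{\sigma^2}+o(n)\le\sum_i\tilde z_i+O(n/K).\tag{A.9}$$

**Step 4: A large deviation under $P_0$.** Fix $J_C$. We show that

$$\sum_{J_R}P_0(F_J\cap\mathcal G_J)\le\exp\{-D/2+O(n/K)\}.\tag{A.10}$$

The vectors $a_k=\beta_{C_k}$ are now fixed and orthogonal. Define

$$\theta_k=\beta_{B_k}+e_k/K,\qquad r_k=Y-\sum_{s<k}X\theta_s.$$

Augment the run as follows. At time $t_k$, just before any original request at that time is answered, request $X\theta_{k-1}$ if $k>1$, and then request $X'r_k$. If several $t_k$ coincide, take them in increasing order of $k$. The script and the history reveal the positions needed for these requests. If the marked features are inconsistent with the partition, stop making extra requests. The result is a single adaptive procedure, not depending on $J_R$, with at most $T+2K$ products. Lemma 3 applies to it under $P_0$.

Suppose that $F_J\cap\mathcal G_J$ occurs. Let $U$ and $V$ be the spans just after the request $X'r_k$. A unit vector in $V$ has the form $y+\sum_{s<k}h_s\theta_s$ with $y\in V_{t_k-1}$. Its dummy coordinates give $\|h\|\le K$, and its other coordinates then give $\|y\|\le1+K$. Since $a_k\perp\theta_s$ for $s<k$, (A.7) yields

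$$\|P_Va_k\|\le2\delta(1+K)=O(K^{-2}).\tag{A.11}$$

On $\mathcal G_J$ we also have
$$\|r_k\|^2\le n(v_k+1/K)+o(n),\qquad r_k'Xa_k=n\|a_k\|^2+o(n).$$
Since $r_k\in U$, it follows that

$$\sqrt{n/v_k}\;\|P_UXa_k\|\ge(1-O(1/K))\,\frac{n\|a_k\|^2}{v_k}-o(n).\tag{A.12}$$

By (A.3) and $D=O(n)$, we have $\Lambda=O(\sqrt n)$ outside an event of probability at most $e^{-D/2}$. Off that event, sum (A.12) over $k$ and use (A.2), (A.11) and the Cauchy–Schwarz inequality. Since $D=\sum_kn\|a_k\|^2/v_k$, we obtain

$$D-O(n/K)\le\sqrt D\,\Big(\sum_k\gamma_k^2\Big)^{1/2}\le\frac12\Big(D+\sum_k\gamma_k^2\Big).$$

Thus $\sum_k\gamma_k^2\ge D-O(n/K)$. By (A.3) with $\eta=1/K$, and because $T=o(n)$, this has probability at most $\exp\{-D/2+O(n/K)\}$. The events $F_J$ are disjoint, so (A.10) follows.

**Step 5: Conclusion.** By (A.9) and (A.10),

$$m^{-q'}\sum_JP_J(F_J\cap\mathcal G_J)\le2^q\exp\Big\{-\sum_i(\ell-\tilde z_i)_++O(n/K)\Big\}.$$

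Let $\pi$ list the labels removed in Step 1, and then $B_1,\dots,B_K$. The removed labels contribute nothing to $\mathcal E(\pi)$, and each $\tilde z_i$ is at most the corresponding ratio in (2.3). Lemma 1 therefore gives
$$\sum_i(\ell-\tilde z_i)_+\ge\mathcal E(\pi)\ge\mathcal E-o(N).$$

Sum over the scripts using (A.8), and then over the runs. The probability that some run covers $S$ is at most
$$o(1)+H\exp\{-\mathcal E+O(N/K)+o(N)\}.$$
This tends to zero once $K$ is large enough in terms of $\epsilon$. □

### Proof of Theorem 4

**Step 1: Inclusion.** Put $z_m=I_m-I_{m-1}$. By independence of the columns, $z_m$ is the mutual information between one true column and the pair formed by $Y$ and $m-1$ other true columns. By symmetry it is nondecreasing in $m$. Hence $\sum_m(\ell-z_m)_+=\mathcal E_f$.

Apply (A.6) with all orders and $K=1$. The likelihood ratio of a feature outside $S$ has mean one, so $EZ_m(\pi)\le2p$. Let $\imath_m$ be the log likelihood ratio of the $m$-th true feature in a given order. Then
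$$\ell-\log w_m(\pi)\le(\ell-z_m)_++|\imath_m-z_m|.$$

The variable $\imath_m$ has mean $z_m$ and is a sum of $n$ independent row terms. Let $s_m$ be the second moment of one term. For $y\in\{0,1\}$, the conditional probabilities $M_m(y)$ of $y$ given the first $m$ true features form a martingale in $[0,1]$, and

$$s_m=\sum_yE\Big[M_m(y)\log^2\frac{M_m(y)}{M_{m-1}(y)}\Big].$$

Terms with $M_m(y)=0$ are zero. The inequality $\log^2x\le(x-1)^2/x$, applied to $x=\sqrt{b/a}$, gives
$$b\log^2(b/a)\le4(\sqrt b-\sqrt a)^2/\sqrt a\qquad\text{for }a,b\in(0,1].$$
By the martingale property,

$$s_m\le8\sum_y\Big(E\sqrt{M_{m-1}(y)}-E\sqrt{M_m(y)}\Big).$$

Thus $\sum_ms_m\le16$, and
$$\sum_mE|\imath_m-z_m|\le\sum_m\sqrt{ns_m}\le4\sqrt{nq}=o(N).$$
Step 4 of the proof of Theorem 1 now applies.

**Step 2: The lower bound.** For each set $A$ of labels, $-\log L(A)$ is a sum of $n$ independent nonnegative variables. Each exceeds $t$ with probability at most $2e^{-t}$. Bernstein's inequality and a union bound over the $2^q$ sets give $\Pr(\mathcal G)\to1$ for some $\Delta=O(\sqrt{nq}+q)=O(q\sqrt\ell)$.

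Choose $s$ as in the proof of Theorem 2, and let $m^*$ attain $\mathcal E_f$. In a partition into blocks of size at most $2s$, some initial union of blocks has size $m\in[m^*-2s,m^*]$. In (3.2), take $R=B$ for those blocks and $R=\emptyset$ for the rest. The chain rule and the monotonicity of $I_m$ show that the partition costs at least
$$m\ell-I_m\ge\mathcal E_f-2s\ell.$$
So $\Gamma(2s)\ge\mathcal E_f-o(N)$. Proposition 3.1 and a union bound over the runs finish the proof. □

## References

[1] Bach, F. (2008). Bolasso: Model consistent Lasso estimation through the bootstrap. In *International Conference on Machine Learning* 33–40.

[2] Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *Advances in Neural Information Processing Systems* **35**.

[3] Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. In *Conference on Learning Theory*.

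[4] Chen, Z., Sheehan, C. and Zadik, I. (2024). On the low-temperature MCMC threshold: The cases of sparse tensor PCA, sparse regression, and a geometric rule. Preprint.

[5] Elad, M. and Yavneh, I. (2009). A plurality of sparse representations is better than the sparsest one alone. *IEEE Trans. Inform. Theory* **55** 4701–4714.

[6] Fletcher, A. K., Rangan, S. and Goyal, V. K. (2012). Ranked sparse signal support detection. *IEEE Trans. Signal Process.* **60** 5919–5931.

[7] Gamarnik, D. and Zadik, I. (2017). Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952.

[8] Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[9] Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inform. Theory* **60** 919–942.

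[10] Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. Ser. B* **72** 417–473.

[11] Nouraie, M., Zhu, H. and Muller, S. (2026). 2D stability selection: Design jittering to exclude correlated irrelevant variables. arXiv:2605.02205.

[12] Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inform. Theory* **63** 593–620.

[13] Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Symposium on Theory of Computing*.

[14] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press, Cambridge.

[15] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

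[16] Zhang, Yongli (2017). Recovery of weak signal in high dimensional linear regression by data perturbation. *Electron. J. Stat.* **11** 3226–3250.

[17] Zhang, Yuchen, Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*.
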